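# The cost of exactness in redistributing quantum Markov chains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantum Markov chain can be redistributed with arbitrarily small error and no communication, using an embezzling state whose size diverges as the error vanishes. We determine how much communication it takes to remove the error. We work in the standard model of one-way protocols with finite-dimensional shared entanglement. For every Markov chain, the zero-error cost is within one qubit of an explicit number $w^*$. This is half the spread, over the Koashi–Imoto blocks of the state, of the Rényi entropy gained by the receiver, maximized over the Rényi order. The zero-error rate is exactly $w^*$, and it can be as large as the cost of sending the register outright.

We also determine how the required entanglement grows as the error $\epsilon$ tends to zero, for a fixed Markov chain and any fixed message length other than two threshold values. It is $\Theta(1/\epsilon)$ qubits below a threshold given by von Neumann entropies, $\Theta(\log(1/\epsilon))$ between that threshold and $w^*$, and bounded beyond $w^*$. With no message, it is either bounded or $\Theta(\epsilon^{-1/k})$ for a positive integer $k$, and every $k$ occurs.

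## 1 Introduction

### 1.1 Background and result

Quantum Markov chains are the free states of quantum state redistribution. In this task, a pure state $|\psi\rangle^{RABC}$ is divided among Alice ($AC$), Bob ($B$) and a referee ($R$). Alice and Bob must move $C$ to Bob using shared entanglement and one quantum message. For many copies and vanishing error, the optimal rate is $\frac12 I(R:C|B)$ qubits [9], which is zero exactly when $\psi^{RBC}$ is a Markov chain.

Anshu, Bab Hadiashar, Jain, Nayak and Touchette [1] build their one-shot protocol on a stronger fact, which they attribute to folklore. Even a single copy of a Markov chain can be redistributed without a message. The parties absorb part of the state into an embezzling state [8] and extract it again with $C$ on Bob's side. This protocol makes a small error, and its entanglement diverges as the error goes to zero. Is the error an artifact of embezzlement, which a few qubits of communication would remove? We show that in general it is not, and we compute the cost of removing it.

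By the theorem of Hayden, Jozsa, Petz and Winter [12], a Markov chain decomposes on the support of $\psi^B$ as

$$
\mathcal H^B=\bigoplus_j \mathcal H^{B_j^R}\otimes \mathcal H^{B_j^C},\qquad
\psi^{RBC}=\bigoplus_j p(j)\,\psi_j^{RB_j^R}\otimes\psi_j^{B_j^CC}. \tag{1.1}
$$

A state may have several such decompositions. We always use the Koashi–Imoto decomposition [16], specified in Section 2.2, which puts as much of $B$ as possible into the factors $B_j^C$. Let $\mu_j$ and $\nu_j$ be the spectra of $\psi_j^{B_j^C}$ and $\psi_j^{B_j^CC}$. With $S_\alpha$ denoting Rényi entropy, define

$$
g_j(\alpha):=S_\alpha(\nu_j)-S_\alpha(\mu_j),\qquad
w(\alpha):=\tfrac12\Big(\max_j g_j(\alpha)-\min_j g_j(\alpha)\Big),\qquad
w^*:=\max_{\alpha\in[0,\infty]}w(\alpha).
$$

Protocols are one-way, as in ref. [1]. They may use any finite-dimensional pure entangled state and need not return it. Let $Q_0(\psi)$ be the least value of $\log K$ for which a $K$-dimensional message permits redistribution with zero error.

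**Theorem 1.1.** *Let $|\psi\rangle^{RABC}$ satisfy $I(R:C|B)_\psi=0$. A zero-error one-way protocol with finite-dimensional entanglement and a $K$-dimensional message exists if $\log K>w^*$, and does not exist if $\log K<w^*$. In particular,*

$$
w^*\ \le\ Q_0(\psi)\ \le\ \log\big(\lfloor 2^{w^*}\rfloor+1\big)\ \le\ w^*+1 .
$$

The theorem gives the optimal message dimension exactly unless $2^{w^*}$ is an integer. It also gives a single-letter formula for the zero-error rate.

**Corollary 1.2.** *For every such state, $\lim_{n\to\infty}\frac1nQ_0(\psi^{\otimes n})=w^*$.*

There are Markov chains with $w^*=\log|C|$, even with arbitrarily weak correlation between $R$ and $BC$ (Section 3.1). For them, any positive error makes redistribution free, while at zero error nothing improves on sending $C$.

Our second theorem describes the passage between these regimes. Let $\mathrm{Ent}_K(\epsilon)$ be the least logarithm of the Schmidt rank of the shared state, over one-way protocols with a $K$-dimensional message and error at most $\epsilon$ in purified distance.

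**Theorem 1.3.** *Fix $|\psi\rangle^{RABC}$ with $I(R:C|B)_\psi=0$ and an integer $K\ge1$. The following hold as $\epsilon\to0$, with constants depending on $\psi$ and $K$.*

1. *If $\log K<w(1)$, then $\mathrm{Ent}_K(\epsilon)=\Theta(1/\epsilon)$.*
2. *If $w(1)<\log K<w^*$, then $\mathrm{Ent}_K(\epsilon)=\Theta(\log(1/\epsilon))$.*
3. *If $\log K>w^*$, or if $w^*=0$, then $\mathrm{Ent}_K(0)$ is finite.*
4. *If $w^*>0$, there is an integer $k\ge1$ such that $w(\alpha)=\Theta(|\alpha-1|^{k-1})$ as $\alpha\to1$. Without communication, $\mathrm{Ent}_1(\epsilon)=\Theta(\epsilon^{-1/k})$.*

*Every integer $k\ge 1$ occurs in part 4 for some state.*

The cases left undetermined are those with $K\ge2$ and $\log K\in\{w(1),w^*\}$, where $w^*>0$.

The usual one-shot bounds [1, 2, 3] do not detect these costs. Their upper bounds diverge as $\epsilon\to0$, and any lower bound valid at positive error is trivial for Markov chains. Yamasaki and Murao [20] use the Koashi–Imoto decomposition for exact state merging, but they count entanglement and leave classical communication free.

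The obstruction behind our lower bounds has a longer history. Van Dam and Hayden [7] and Hayden and Winter [13] bound communication by changes in Rényi entropy. Harrow [11] discusses the cost of creating different amounts of entanglement in superposition. Leung, Toner and Watrous [17] use the Fannes inequality to show that a particular task of this kind has no perfect finite-dimensional strategy without communication. The order $1/\epsilon$ for $K=k=1$ is familiar from that line of work. As far as we know, the zero-error cost, the two thresholds, and the exponents $1/k$ for $k\ge2$ are new.

Our protocols need two results on converting one bipartite pure state exactly into another by local isometries and quantum communication.

- Daftuar and Hayden [6] characterize these conversions through the Schubert calculus. Coudron and Harrow [5] give the explicit upper bound $4\lceil d_\infty\rceil+8$, where $d_\infty$ is an earth mover's distance, and a lower bound in terms of a smoothed version of $d_\infty$. Theorem 3.1 determines the exact cost to within eight qubits.
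- Corollary 3.3 shows that with a catalyst, the threshold is the largest difference of Rényi entropies. The closest earlier result is that of Viesti and Streltsov [19], who express the *classical* communication cost of exact catalytic LOCC conversion through a Rényi entropy difference. We need coherent conversions, which may raise or lower entanglement and which leave no record of the block $j$.

### 1.2 Techniques

Both parties can read the label $j$ in Eq. (1.1). In block $j$, moving $C$ changes the Schmidt vector between them from $\mu_j$ to $\nu_j$. So it suffices to find a shared state $\theta$ and a leftover state $\theta'$, both independent of $j$, such that one short message turns $\mu_j\otimes\theta$ into $\nu_j\otimes\theta'$ for every $j$.

We construct these conversions in three steps. First, two majorization relations yield a coupling of the Schmidt vectors whose support is a graph of small degree. An edge coloring of the graph gives a protocol with constant overhead. The use of bounded-degree graphs comes from ref. [5]. Second, we remove the overhead by cutting the message of an $n$-copy protocol into $n$ pieces and storing all intermediate stages in a catalyst. Sending one piece advances every stage at once. This adapts the catalyst of Duan, Feng, Li and Ying [10]. Third, we obtain a common $\theta'$ as a greatest lower bound in the majorization lattice [4].

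For the lower bounds, we must show that every protocol works block by block. The referee may know very little about $j$, so we cannot simply condition on it. Instead, we run Bob's decoder backwards. Composed with the recovery map of the Markov chain, this gives a map on $B$ that nearly preserves $\psi^{RB}$. Such a map changes $j$ with probability $O(\epsilon)$, however large the shared state is.

The exponent $1/k$ comes from moment matching. A catalyst whose logarithmic spectrum is spread smoothly over a range of length $m$ hides a difference in $k$-th moments up to error $O(m^{-k})$. A characteristic function evaluated at frequency about $1/m$ shows that this is optimal.

### 1.3 Organization of the paper

Section 2 fixes the notation and the model, and proves a stability property of the Koashi–Imoto decomposition. Section 3 gives examples and then the protocols. Section 4 proves the matching lower bounds and treats many copies. Section 5 discusses interaction and open questions.

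## 2 Preliminaries

### 2.1 Mathematical notation and background

All registers are finite-dimensional, and $\log$ has base 2. The purified distance is $\mathrm P(\rho,\sigma)=(1-\|\sqrt\rho\sqrt\sigma\|_1^2)^{1/2}$. It satisfies $\|\rho-\sigma\|_1\le2\,\mathrm P(\rho,\sigma)$.

A *spectrum* is a finite probability vector, considered up to permutations and zero entries. We list its entries in decreasing order. We write $|x|$ for the number of nonzero entries of $x$, and $u_n$ for the uniform spectrum with $n$ entries. **Juxtaposition of spectra denotes the tensor product**, so $xy=x\otimes y$. The Schmidt vector of a bipartite pure state is the spectrum of either marginal.

We use the distances $\|x-y\|_1$ and $h(x,y):=\|\sqrt x-\sqrt y\|_2$. The decreasing order minimizes both among all orderings, so $h(xz,yz)\le h(x,y)$. The $\ell_1$ distance between the sorted eigenvalues of two Hermitian operators is at most the trace norm of their difference.

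Put $Z_x(\alpha):=\sum_{i\le |x|}x_i^\alpha$ for $\alpha\in\mathbb C$. The Rényi entropy $S_\alpha(x):=\log Z_x(\alpha)/(1-\alpha)$ extends continuously to $\alpha\in[0,\infty]$ and is analytic on $(0,\infty)$. It is additive under tensor products.

Let $\Sigma_x(n):=x_1+\dots+x_n$. We write $x\prec y$ if $\Sigma_x(n)\le\Sigma_y(n)$ for all $n$. This implies $xz\prec yz$ for all $z$, and $S_\alpha(x)\ge S_\alpha(y)$ for all $\alpha$. We use the following partial converse.

**Theorem 2.1** (Klimesh [15], Turgut [18, Theorem 1]). *If $S_\alpha(x)>S_\alpha(y)$ for all $\alpha\in[0,\infty]$, then $x\sigma\prec y\sigma$ for some spectrum $\sigma$.*

The cited theorem also has conditions on power means of nonpositive order. They hold automatically here, because $|x|>|y|$.

### 2.2 Quantum Markov states

A state $\psi^{RBC}$ has $I(R:C|B)=0$ if and only if $\mathcal R(\psi^{RB})=\psi^{RBC}$ for some channel $\mathcal R$ from $B$ to $BC$ [12]. We restrict $B$ to the support of $\rho:=\psi^B$, so that $\rho$ is invertible. This does not affect any cost, since Bob can map his output into the support without increasing the error.

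Let $\mathcal X$ be the space of operators $\operatorname{Tr}_R[(M\otimes \mathbb 1)\psi^{RB}]$, where $M$ ranges over operators on $R$. Let $\mathcal A$ be the algebra generated by

$$
\{\rho^nX\rho^{-n-1}\ :\ X\in\mathcal X,\ n\in\mathbb Z\}.
$$

This set contains $\mathbb 1$ and is closed under adjoints. Hence there is a decomposition of $\mathcal H^B$ in which $\mathcal A=\bigoplus_j \mathsf L(\mathcal H^{B_j^R})\otimes\mathbb 1^{B_j^C}$, where $\mathsf L$ denotes all linear operators. This is the Koashi–Imoto decomposition, in the algebraic form used in the theory of sufficiency [14]. We use only the definition just given.

The next lemma is a quantitative form of the Koashi–Imoto theorem for a fixed state. Its proof is a variant of the resolvent arguments of that theory.

**Lemma 2.2.** *For each $a\in\mathcal A$ there is a constant $c_a$ with the following property. If $\Lambda$ is a completely positive, trace-non-increasing map on $B$ with Kraus operators $V_l$, then*

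$$
\sum_l\|[V_l,a]\|_2^2\ \le\ c_a\,\delta,\qquad\text{where }\ \delta:=\|\Lambda(\psi^{RB})-\psi^{RB}\|_1 .
$$

**Proof:** The operators $a$ for which such a constant exists form an algebra, since $[V,ab]=[V,a]b+a[V,b]$. It suffices to show that this algebra contains the generators of $\mathcal A$.

Let $\Delta(a):=\rho a\rho^{-1}$. This map is diagonalizable with positive eigenvalues. For $X\in\mathcal X$ and $t>0$, put $Y:=(1+t\Delta)^{-1}(X\rho^{-1})$, so that $Y\rho+t\rho Y=X$. Expanding the squares gives

$$
\begin{aligned}
\sum_l\Big(\|[V_l,Y]\rho^{1/2}\|_2^2+t\|[V_l,Y^\dagger]\rho^{1/2}\|_2^2\Big)
={}&\operatorname{Tr}\Lambda(Y\rho Y^\dagger+tY^\dagger\rho Y)+\operatorname{Tr}[(Y^\dagger Y+tYY^\dagger)\Lambda(\rho)]\\
&-2\operatorname{Re}\operatorname{Tr}[Y^\dagger\Lambda(X)].
\end{aligned}
$$

The right side vanishes when $\Lambda$ is the identity map. For general $\Lambda$, the first term is at most its value for the identity map. The other two terms change by $O(\delta)$, because $\|\Lambda(\rho)-\rho\|_1$ and $\|\Lambda(X)-X\|_1$ are $O(\delta)$. As $\rho$ is invertible, $Y$ belongs to the algebra.

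The functions $t\mapsto(1+t\lambda)^{-1}$ for distinct $\lambda>0$ are linearly independent. So the component of $X\rho^{-1}$ in each eigenspace of $\Delta$ belongs to the algebra. Hence so does every $\Delta^n(X\rho^{-1})$. ∎

We check that Eq. (1.1) holds for this decomposition. The algebra $\mathcal A$ is invariant under $\Delta$, and hence under $\ln\Delta=[\ln\rho,\,\cdot\,]$. Every derivation of $\mathcal A$ is inner, so $\ln\rho$ is the sum of a Hermitian element of $\mathcal A$ and a Hermitian element of its commutant. Therefore $\rho=\bigoplus_jp(j)\,\psi_j^{B_j^R}\otimes\psi_j^{B_j^C}$. Since $\mathcal X\subseteq\mathcal A\rho$, we get $\psi^{RB}=\bigoplus_jp(j)\,\psi_j^{RB_j^R}\otimes\psi_j^{B_j^C}$.

By Lemma 2.2 with $\delta=0$, the Kraus operators of $\operatorname{Tr}_C\circ\mathcal R$ commute with $\mathcal A$. Thus $\mathcal R$ preserves the blocks and acts only on the factors $B_j^C$. This gives Eq. (1.1), together with

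$$
\mathcal R\big(a\otimes\psi_j^{B_j^C}\big)=a\otimes\psi_j^{B_j^CC}\qquad\text{for every operator $a$ on }B_j^R. \tag{2.1}
$$

### 2.3 Quantum state redistribution

In a protocol, the parties share a pure state $|\theta\rangle^{E_AE_B}$. Alice applies a channel from $ACE_A$ to $AQ$ and sends $Q$, where $|Q|=K$. Bob applies a channel from $QBE_B$ to $BC$. The error is the purified distance between the final state of $RABC$ and $\psi$. We use the same letter for a shared state, its marginals, and its Schmidt vector.

Write $x\leftrightarrow_Ky$ if some pure state on registers $A'QB'$, with $|Q|=K$, has marginal spectra $x$ on $B'$ and $y$ on $A'$. We call this state a *witness*. If Alice holds $A'Q$ and Bob holds $B'$, sending $Q$ changes the Schmidt vector from $x$ to $y$. The relation is symmetric, and it is preserved when $K$ increases.

**Lemma 2.3.**

1. *If $x\leftrightarrow_Ky$, then $xz\leftrightarrow_Kyz$ for every spectrum $z$.*
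2. *If $x^{(i)}\leftrightarrow_Ky^{(i)}$ for $i=1,\dots,n$, then $\bigoplus_i\frac1nx^{(i)}\leftrightarrow_K\bigoplus_i\frac1ny^{(i)}$.*
3. *If $x\leftrightarrow_{K^n}y$, there are spectra $x=v_0\leftrightarrow_Kv_1\leftrightarrow_K\dots\leftrightarrow_Kv_n=y$ with $|v_i|\le K^n|x|$.*
4. *([6, 7]) If $x\leftrightarrow_Ky$, then $xu_K\prec y$ and $yu_K\prec x$. Hence $|S_\alpha(x)-S_\alpha(y)|\le\log K$ for all $\alpha$.*

**Proof:** For (1), tensor the witness with a state of Schmidt vector $z$. For (2), superpose the witnesses, recording $i$ in both $A'$ and $B'$. For (3), write $Q=Q_1\cdots Q_n$ and let $v_i$ be the spectrum of $B'Q_1\cdots Q_i$. For (4), a uniformly random Heisenberg–Weyl operator on $Q$ takes the state of $QB'$, which has spectrum $y$, to a state with spectrum $xu_K$. So $xu_K\prec y$. The other relation follows by symmetry. ∎

All our protocols have the following form.

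**Lemma 2.4.** *Suppose that spectra $\theta,\theta'$ and $y_j$ satisfy $\mu_j\theta\leftrightarrow_Ky_j$ and $h(y_j,\nu_j\theta')\le\epsilon$ for every $j$. Then $\mathrm{Ent}_K(\epsilon)\le\log|\theta|$.*

**Proof:** By Eq. (1.1), local isometries bring $|\psi\rangle$ to the form

$$
\sum_j\sqrt{p(j)}\ |\psi_j\rangle^{RA^RB^R}\,|jj\rangle^{J'J}\,|\psi_j\rangle^{A^CB^CC},
$$

where Alice holds $J'$ and Bob holds $J$. The last factor together with $|\theta\rangle$ has Schmidt vector $\mu_j\theta$. The target in block $j$ is the same factor with $C$ on Bob's side, together with $|\theta'\rangle$. Its Schmidt vector is $\nu_j\theta'$. The parties proceed as follows, taking the registers of $\theta'$ large enough for all maps to be isometries.

1. Controlled on $j$, they map the last factor and $|\theta\rangle$ locally to a witness for $\mu_j\theta\leftrightarrow_Ky_j$.
2. Alice sends $Q$.
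3. Controlled on $j$, they map the Schmidt bases of the resulting state, in decreasing order, to those of the target.
4. They discard the registers of $\theta'$ and undo the initial isometries.

After step 3, the vector in each block is within Euclidean distance $\epsilon$ of its target. The blocks are orthogonal, so the same holds for their superposition. Purified distance is at most Euclidean distance, and step 4 does not increase it. ∎

## 3 The new protocols

In this section we prove the upper bounds in Theorems 1.1 and 1.3. We repeatedly use the spectra

$$
\nu:=\bigotimes_l\nu_l,\qquad z_j:=\mu_j\otimes\bigotimes_{l\ne j}\nu_l .
$$

They satisfy

$$
\mu_j\nu=\nu_jz_j,\qquad S_\alpha(z_j)=S_\alpha(\nu)-g_j(\alpha). \tag{3.1}
$$

In words, if the parties share a copy of every target in advance and use the $j$-th one, they are left with $z_j$. The task is to erase the dependence of this leftover state on $j$.

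### 3.1 The two-block example

Let $B=JB^C$, let $A$ be a purifying register, and take

$$
\psi^{RBC}=\tfrac12\sum_{j=1}^2\rho_j^R\otimes|j\rangle\!\langle j|^J\otimes\psi_j^{B^CC},\qquad\rho_1\ne\rho_2 . \tag{3.2}
$$

Then $\mathcal A$ is spanned by the two block projections, however close $\rho_1$ and $\rho_2$ are.

**The factor one half.** Let $B^C$ be trivial, $\nu_1=(1)$ and $\nu_2=u_{d^2}$, so that $w^*=\log d$. The parties share $\theta=u_d$. In block 1, Alice sends her half of $\theta$. In block 2, she sends half of a fresh copy of $\theta$. No entanglement is left over in either case. The shared state sits midway between the two requirements, and the message moves it in either direction.

**The three regimes.** Let $B^C$ be trivial, $\nu_1=(1)$ and $\nu_2=x$. The thresholds in Theorem 1.3 are $\frac12S_1(x)$ and $\frac12\log|x|$.

**The largest cost.** Let $|C|=|B^C|=d$. In block 1, let $C$ be maximally mixed and $B^C$ pure. In block 2, let them be maximally entangled. Then $g_1=\log d$ and $g_2=-\log d$, so $w^*=\log|C|$.

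**Every exponent.** Let $B^C$ be trivial and fix $k\ge1$. Let $\nu_1$ be the direct sum of $2^{1-k}u_{2^{|T|}}$ over the subsets $T\subseteq\{1,\dots,k\}$ of even size. Define $\nu_2$ in the same way from the subsets of odd size. Then

$$
Z_{\nu_1}(\alpha)-Z_{\nu_2}(\alpha)=2^{(1-k)\alpha}\,(1-2^{1-\alpha})^k ,
$$

so $w(\alpha)=\Theta(|\alpha-1|^{k-1})$. This proves the last assertion of Theorem 1.3.

### 3.2 Exact conversion of bipartite states

The necessary condition in Lemma 2.3(4) is sufficient up to a constant factor in the message dimension.

**Theorem 3.1.** *If $xu_L\prec y$ and $yu_L\prec x$, then $x\leftrightarrow_{132L}y$.*

**Proof:** We construct a coupling $\pi$ of $x$ and $y$ whose support is a bipartite graph of maximum degree at most $132L$. By König's theorem, this graph has a proper edge coloring $\chi$ with $132L$ colors. Then

$$
\sum_{i,i'}\sqrt{\pi(i,i')}\ |i'\rangle^{A'}|\chi(i,i')\rangle^Q|i\rangle^{B'}
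$$

is a witness. Indeed, a vertex and a color determine the other endpoint, so the marginals on $B'$ and $A'$ are diagonal with entries $x$ and $y$.

**(i) Splitting the spectra into pieces.** Pad $x$ with zeros. For $r\ge0$, let $I_r:=\{2^r,\dots,2^{r+1}-1\}$ and $t_r:=x_{2^r}$, and put $I_{-1}:=\emptyset$. Define a nonnegative vector $x^{(r)}$ on $I_{r-1}\cup I_r$ by

$$
x_i^{(r)}:=t_r\quad(i\in I_{r-1}),\qquad x_i^{(r)}:=x_i-t_{r+1}\quad(i\in I_r).
$$

These pieces sum to $x$, and each index belongs to two of them. The piece $x^{(r)}$ has $n_r$ entries, where $2^r\le n_r\le\frac32 2^r$. No entry of a piece exceeds three times the mean of that piece. For $r=0$ this is trivial. For $r\ge1$, all entries are at most $t_r$ and a third of them equal $t_r$.

Let $P_r$ be the total mass of $x^{(r)}$. Then

$$
\Sigma_x(2^r-1)\ \le\ P_0+\dots+P_r\ \le\ \Sigma_x(2^{r+1}-1).
$$

Define $y^{(r)}$ and $P'_r$ from $y$ in the same way, and put $\ell:=\lceil\log L\rceil$. The hypothesis gives $\Sigma_x(n)\le\Sigma_y(2^\ell n)$ for all $n$. Therefore

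$$
P_0+\dots+P_r\ \le\ \Sigma_y(2^{r+\ell+1}-1)\ \le\ P'_0+\dots+P'_{r+\ell+1},
$$

and the same holds with $P$ and $P'$ exchanged. So the monotone coupling $\gamma$ of the distributions $P$ and $P'$ is supported on pairs with $|r-r'|\le\ell+1$.

**(ii) Ordering each piece.** Take a nonzero piece with $n$ entries and rescale it to have mean 1. Its entries lie in $[0,3]$. List them greedily: if the first $i$ entries sum to at most $i$, take next an entry that is at least 1, and otherwise take one that is at most 1. Such an entry always remains. By induction, the sum of the first $i$ entries lies in $[i-1,i+2]$.

Divide $[0,1]$ into consecutive cells with lengths proportional to the entries, in this order. Every cell has length at most $3/n$, and the right endpoint of the $i$-th cell lies in $[(i-1)/n,(i+2)/n]$. An open interval of length $\lambda$ therefore contains the right endpoints of at most $n\lambda+4$ cells. So it overlaps at most $n\lambda+5$ cells.

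**(iii) Coupling the pieces.** For $\gamma(r,r')>0$, let $\pi_{r,r'}(i,i')$ be the length of the intersection of the cell of $i$ in $x^{(r)}$ with the cell of $i'$ in $y^{(r')}$. Then $\pi:=\sum_{r,r'}\gamma(r,r')\,\pi_{r,r'}$ is a coupling of $x$ and $y$.

By (ii), an index $i$ has degree at most $3n_{r'}/n_r+5\le\frac92 2^{r'-r}+5$ in $\pi_{r,r'}$. We sum over the two pieces containing $i$ and the admissible values of $r'$. The degree of $i$ in $\pi$ is at most

$$
2\Big(\tfrac92\,2^{\ell+2}+5(2\ell+3)\Big)\ \le\ 66\cdot2^\ell\ \le\ 132L .
$$

The same bound holds for the indices of $y$. ∎

**Remark.** Let $L$ be the least integer satisfying the hypothesis. By Lemma 2.3(4) and Theorem 3.1, the number of qubits needed for exact conversion by local isometries and communication lies between $\lceil\log L\rceil$ and $\lceil\log L\rceil+8$. Interaction does not reduce this number [6, Theorem 3.1].

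The next lemma lets a catalyst amortize the constant overhead.

**Lemma 3.2.** *Let $x,y,v,v'$ be spectra with $v\leftrightarrow_{K^n}v'$. There are spectra $\tau,\tau'$ such that*

$$
x\tau\leftrightarrow_Ky\tau',\qquad h(\tau,\tau')\le h\big(vy^{\otimes n},\,v'x^{\otimes n}\big),\qquad|\tau|\le n|v|\,(K|x||y|)^n .
$$

**Proof:** Take the chain $v=v_0,\dots,v_n=v'$ of Lemma 2.3(3), and put $c_i:=v_i\,x^{\otimes i}y^{\otimes(n-i)}$. Tensoring $v_i\leftrightarrow_Kv_{i+1}$ with $x^{\otimes(i+1)}y^{\otimes(n-i)}$ gives $xc_i\leftrightarrow_Kyc_{i+1}$. Set

$$
\tau:=\bigoplus_{i=0}^{n-1}\tfrac1nc_i,\qquad\tau':=\bigoplus_{i=1}^n\tfrac1nc_i .
$$

Lemma 2.3(2) gives $x\tau\leftrightarrow_Ky\tau'$. The two sums differ only in that $c_0=vy^{\otimes n}$ is replaced by $c_n=v'x^{\otimes n}$, which gives the distance bound. The size bound follows from $|v_i|\le K^n|v|$. ∎

**Corollary 3.3.** *Let $D:=\max_{\alpha\in[0,\infty]}|S_\alpha(x)-S_\alpha(y)|$. If $\log K>D$, then $x\tau\leftrightarrow_Ky\tau$ for some spectrum $\tau$. If $\log K<D$, there is no such spectrum.*

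**Proof:** The second statement follows from Lemma 2.3(4). For the first, choose integers $n$ and $L$ with $2^{nD}<L\le K^n/132$. Apply Theorem 2.1 in both directions, and let $\sigma$ be the product of the two catalysts. Then

$$
x^{\otimes n}\sigma u_L\prec y^{\otimes n}\sigma,\qquad y^{\otimes n}\sigma u_L\prec x^{\otimes n}\sigma .
$$

Theorem 3.1 gives $v\leftrightarrow_{K^n}v'$ for $v:=x^{\otimes n}\sigma$ and $v':=y^{\otimes n}\sigma$. Since $vy^{\otimes n}=v'x^{\otimes n}$, Lemma 3.2 holds with $\tau=\tau'$. ∎

### 3.3 The exact protocol for arbitrary Markov states

**Proposition 3.4.** *If $\log K>w^*$, or if $w^*=0$, then $\mathrm{Ent}_K(0)$ is finite.*

**Proof:** Suppose first that $w^*=0$. Then $\mu_j\nu_1$ and $\nu_j\mu_1$ have the same power sums of all orders, so they are equal. Lemma 2.4 applies with $\theta=\nu_1$, $\theta'=\mu_1$ and no message.

Now let $\log K>w^*$, and choose positive integers $a,b$ with $w^*<\log(a/b)<\log K$. By Eq. (3.1), for all $j,l$ and $\alpha$,

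$$
S_\alpha(z_ju_{a^2})-S_\alpha(z_lu_{b^2})\ \ge\ 2\log(a/b)-2w^*\ >\ 0 .
$$

Apply Theorem 2.1 to each pair $(j,l)$, and let $\sigma$ be the product of the catalysts. Then $z_j\sigma u_{a^2}\prec z_l\sigma u_{b^2}$ for all $j,l$.

Define $\zeta$ by $\Sigma_\zeta(n):=\min_l\Sigma_{z_l\sigma u_{b^2}}(n)$. This sequence is concave, nondecreasing and eventually equal to 1, so $\zeta$ is a spectrum. For every $j$,

$$
z_j\sigma u_{a^2}\ \prec\ \zeta\ \prec\ z_j\sigma u_{b^2}.
$$

It follows that $|S_\alpha(z_j\sigma u_{ab})-S_\alpha(\zeta)|\le\log(a/b)<\log K$ for all $\alpha$.

Corollary 3.3 now gives a catalyst for each $j$. Their product $\tau$ satisfies $z_j\sigma u_{ab}\tau\leftrightarrow_K\zeta\tau$ for every $j$. Put $\theta:=\nu\sigma u_{ab}\tau$ and $\theta':=\zeta\tau$. By Eq. (3.1),

$$
\mu_j\theta=\nu_jz_j\sigma u_{ab}\tau\ \leftrightarrow_K\ \nu_j\theta' .
$$

Lemma 2.4 with $\epsilon=0$ completes the proof. ∎

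### 3.4 Protocols with small error

**Proposition 3.5.** *If $\log K>w(1)$, then $\mathrm{Ent}_K(\epsilon)=O(\log(1/\epsilon))$.*

**Proof:** Choose positive integers $a,b$ such that $|g_j(1)-\log(a/b)|<\log K$ for all $j$. Fix $j$, and put $x:=\mu_ju_a$, $y:=\nu_ju_b$ and $D:=|S_1(x)-S_1(y)|$. Choose $\eta>0$ with $D+4\eta<\log K$.

Form $v$ by keeping the entries of $x^{\otimes n}$ that lie within a factor $2^{n\eta}$ of $2^{-nS_1(x)}$, and normalizing. Form $v'$ from $y^{\otimes n}$ in the same way. By the Hoeffding inequality, $h(v,x^{\otimes n})$ and $h(v',y^{\otimes n})$ are at most $2^{-\Omega(n)}$.

For large $n$, every nonzero entry of $v$ is within a factor $L:=\lceil2^{n(D+3\eta)}\rceil$ of every nonzero entry of $v'$. Hence $vu_L\prec v'$ and $v'u_L\prec v$. Also $132L\le K^n$ for large $n$, so Theorem 3.1 gives $v\leftrightarrow_{K^n}v'$. Lemma 3.2 yields spectra with

$$
\mu_ju_a\tau_j\leftrightarrow_K\nu_ju_b\tau_j',\qquad h(\tau_j,\tau_j')\le2^{-\Omega(n)},\qquad\log|\tau_j|=O(n).
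$$

Apply Lemma 2.4 with $\theta:=u_a\otimes\bigotimes_l\tau_l$, $\theta':=u_b\otimes\bigotimes_l\tau_l$ and $n=O(\log(1/\epsilon))$. ∎

**Proposition 3.6.** *If $w(\alpha)=O(|\alpha-1|^{k-1})$ as $\alpha\to1$ for an integer $k\ge1$, then $\mathrm{Ent}_1(\epsilon)=O(\epsilon^{-1/k})$.*

The hypothesis always holds with $k=1$. So this gives the upper bounds in both parts 1 and 4 of Theorem 1.3. The proof rests on the following claim.

**Claim 3.7.** *For each $k\ge1$ and all large $m$, there is a spectrum $\tau$ with $|\tau|\le e^{2m}$ and the following property. If $Z_x(\alpha)-Z_y(\alpha)=O(|\alpha-1|^k)$ as $\alpha\to1$, then $h(x\tau,y\tau)=O(m^{-k})$. The constant depends only on $x$, $y$ and $k$.*

**Proof of Proposition 3.6:** By Eq. (3.1), $\log Z_{z_j}(\alpha)-\log Z_{z_1}(\alpha)=(1-\alpha)(g_1(\alpha)-g_j(\alpha))$. So the claim applies to every pair $z_j,z_1$. Take $\theta:=\nu\tau$ and $\theta':=z_1\tau$. Then $h(\mu_j\theta,\nu_j\theta')\le h(z_j\tau,z_1\tau)=O(m^{-k})$. Apply Lemma 2.4 with $K=1$, $y_j=\mu_j\theta$ and $m=O(\epsilon^{-1/k})$. ∎

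**Proof of Claim 3.7:** Put $r(s):=\min\{s-m,\,2m-s\}$ and

$$
f(s):=m^{-4k-1}\big((s-m)(2m-s)\big)^{2k}\quad\text{for }s\in[m,2m],
$$

with $f=0$ elsewhere. On $(m,2m)$ we have

$$
f=\Theta(r^{2k}m^{-2k-1}),\qquad|f'|\le2kf/r,\qquad|f^{(k)}|=O(f/r^k). \tag{3.3}
$$

**(i) The catalyst.** The function $e^sf(s)$ is log-concave on $(m,2m)$ and attains its maximum at a point $s_*\ge2m-2k$. Let $F(s):=e^sf(s)$ for $s\le s_*$, and $F(s):=F(s_*)$ for $s>s_*$. Let $\tilde\tau$ be the list of positive numbers that has exactly $\lfloor F(s)\rfloor$ entries at least $e^{-s}$, for every $s$.

This list has at most $e^{2m}$ entries, each at most $e^{-m}$. Their sum is $\int e^{-s}\lfloor F(s)\rfloor\,ds=\Omega(1)$. Let $\tau$ be the normalization of $\tilde\tau$. It suffices to show that $h(x\tilde\tau,y\tilde\tau)^2=O(m^{-2k})$.

**(ii) Counting entries.** The number of entries of $x\tilde\tau$ that are at least $e^{-s}$ is $N_x(s)=\sum_i\lfloor F(s+\ln x_i)\rfloor$. Define $N_y$ likewise, and put

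$$
G(s):=e^s\sum_ix_if(s+\ln x_i).
$$

Let $b$ be the largest of the numbers $\ln(1/x_i)$ and $\ln(1/y_i)$ over nonzero entries. Suppose $r(s)\ge4k+2b$. Then Eq. (3.3) gives

$$
G(s)=\Theta(e^sf(s)),\qquad(\ln G)'(s)\ge\tfrac12,\qquad N_x(s)=G(s)+O(1).
$$

By hypothesis, $\sum_ix_i(\ln x_i)^n=\sum_iy_i(\ln y_i)^n$ for $0\le n<k$. Taylor's theorem and Eq. (3.3) therefore give $N_y(s)=G(s)+O(G(s)r(s)^{-k})+O(1)$. Since $G(s)$ is exponentially large in $m$, both $N_x(s)$ and $N_y(s)$ equal $G(s)\big(1+O(r(s)^{-k})\big)$.

Together with $(\ln G)'\ge\frac12$, this yields constants $c$ and $r_0$ with the following property. If $r(s)\ge r_0$ and $\gamma:=c\,r(s)^{-k}$, then $\gamma\le1$ and

$$
N_y(s+\gamma)\ge N_x(s),\qquad N_y(s-\gamma)\le N_x(s-\gamma/2). \tag{3.4}
$$

The same holds with $x$ and $y$ exchanged.

**(iii) Comparing entries.** Suppose the $i$-th largest entry of $x\tilde\tau$ is $e^{-s}$ with $r(s)\ge r_0$. Then $N_x(s)\ge i>N_x(s-\gamma/2)$. By Eq. (3.4), the $i$-th largest entry of $y\tilde\tau$ lies between $e^{-s-\gamma}$ and $e^{-s+\gamma}$. So this index contributes $O(e^{-s}r(s)^{-2k})$ to $h^2$.

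There are $O(e^sf(s))$ such indices for each unit interval of values of $s$. By Eq. (3.3), they contribute $O(m^{-2k-1})$ together. Summing over $O(m)$ intervals gives $O(m^{-2k})$. The same bound covers the indices for which the entry of $y\tilde\tau$ satisfies $r(s)\ge r_0$.

Every remaining index contributes at most the sum of its two entries, and both lie outside $[e^{-2m+r_0},e^{-m-r_0}]$. Each list has $O(F(m+r_0))=O(e^mm^{-2k-1})$ entries above this interval, all at most $e^{-m}$. It has $O(F(s_*))=O(e^{2m}m^{-2k-1})$ nonzero entries below the interval. The total mass of these entries is $O(m^{-2k-1})$. ∎

## 4 The lower bounds

### 4.1 Reduction to the blocks

The following is a converse to Lemma 2.4.

**Proposition 4.1.** *There are constants $c,\epsilon_0>0$, depending only on $\psi$, with the following property. Suppose a one-way protocol has error at most $\epsilon\le\epsilon_0$, a $K$-dimensional message, and a shared state $\theta$ of Schmidt rank $N$. Then there are spectra $\theta'$, $x_j$ and $y_j$, each with at most $cKN$ nonzero entries, such that for every $j$,*

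$$
x_j\leftrightarrow_Ky_j,\qquad\|x_j-\mu_j\theta\|_1\le c\epsilon,\qquad\|y_j-\nu_j\theta'\|_1\le c\epsilon .
$$

**Proof:** We may take $|E_B|=N$. Dilate both channels to isometries with environments $F_A$ and $F_B$. Bob's isometry $W$ maps $QBE_B$ to $BCF_B$, and we may take $|F_B|\le|B|^2|C|KN$. By Uhlmann's theorem, the final pure state is within purified distance $\epsilon$ of $|\psi\rangle|\theta'\rangle^{F_AF_B}$ for some $\theta'$.

Alice's operation does not change the state $\psi^{RB}\otimes\theta$ of $RBE_B$. Applying $W^\dagger$ to the final state and tracing out $Q$ recovers this state. Define a completely positive, trace-non-increasing map from $B$ to $BE_B$ by

$$
\Gamma(Y):=\operatorname{Tr}_Q\Big[W^\dagger\big(\mathcal R(Y)\otimes\theta'^{F_B}\big)W\Big].
$$

Since $\mathcal R(\psi^{RB})=\psi^{RBC}$, we obtain

$$
\|\Gamma(\psi^{RB})-\psi^{RB}\otimes\theta\|_1\le2\epsilon . \tag{4.1}
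$$

So Lemma 2.2 applies to $\Lambda:=\operatorname{Tr}_{E_B}\circ\,\Gamma$ with $\delta\le2\epsilon$. Let $V_l$ be its Kraus operators.

Fix $j$ and a unit eigenvector $|e\rangle$ of $\psi_j^{B_j^R}$. The projection $\Pi:=|e\rangle\!\langle e|\otimes\mathbb 1^{B_j^C}$ belongs to $\mathcal A$ and commutes with $\rho$. With $\Pi^\perp:=\mathbb 1-\Pi$, the positive operator $\Pi\,\Gamma(\Pi^\perp\rho)\,\Pi$ has trace at most

$$
\sum_l\|\Pi V_l\Pi^\perp\|_2^2\ \le\ \sum_l\|[V_l,\Pi]\|_2^2\ =\ O(\epsilon).
$$

Trace out $R$ in Eq. (4.1), multiply by $\Pi$ on both sides, and remove this operator. We get

$$
\|\Pi\,\Gamma(\Pi\rho)\,\Pi-\Pi\rho\otimes\theta\|_1=O(\epsilon).
$$

Now divide by the constant $\operatorname{Tr}\Pi\rho>0$ and use Eq. (2.1). The operator

$$
\xi:=\Pi W^\dagger\Big(|e\rangle\!\langle e|\otimes\psi_j^{B_j^CC}\otimes\theta'\Big)W\Pi
$$

on $QBE_B$ then satisfies

$$
\Big\|\operatorname{Tr}_Q\xi-|e\rangle\!\langle e|\otimes\psi_j^{B_j^C}\otimes\theta\Big\|_1=O(\epsilon).
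$$

Hence the eigenvalues of $\operatorname{Tr}_Q\xi$ are within $O(\epsilon)$ of $\mu_j\theta$ in $\ell_1$ distance, and $\operatorname{Tr}\xi=1-O(\epsilon)$.

Because $\Pi W^\dagger$ is a contraction, the sorted eigenvalues of $\xi$ are entrywise at most $\nu_j\theta'$. Their $\ell_1$ distance from $\nu_j\theta'$ is therefore $1-\operatorname{Tr}\xi=O(\epsilon)$.

For small $\epsilon_0$ we may normalize $\xi$. Let $y_j$ be the spectrum of the normalized state, and $x_j$ the spectrum of its marginal on $BE_B$. A purification is a witness for $x_j\leftrightarrow_Ky_j$. The size bounds follow from the dimensions of $QBE_B$ and $F_B$. ∎

### 4.2 Proofs of the main theorems

**Proof of Theorem 1.1:** Achievability is Proposition 3.4. Conversely, a zero-error protocol gives $\mu_j\theta\leftrightarrow_K\nu_j\theta'$ for all $j$, by Proposition 4.1. By Lemma 2.3(4),

$$
\big|g_j(\alpha)-\big(S_\alpha(\theta)-S_\alpha(\theta')\big)\big|\le\log K\qquad\text{for all $j$ and $\alpha$}.
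$$

So for each $\alpha$, the numbers $g_j(\alpha)$ lie in an interval of length $2\log K$. That is, $w^*\le\log K$. ∎

**Proof of Theorem 1.3:** Part 3 and all the upper bounds follow from Propositions 3.4–3.6. For the lower bounds, apply Proposition 4.1 to a protocol with error at most $\epsilon$ and Schmidt rank $N$. The argument just given shows that

$$
w(\alpha)\le\log K+2\eta_\alpha, \tag{4.2}
$$

where $\eta_\alpha$ bounds the difference in $S_\alpha$ between two spectra with at most $d=O(N)$ entries and $\ell_1$ distance at most $\delta=c\epsilon$.

*Part 1.* The Fannes inequality gives $\eta_1\le\delta\log(d/\delta)$ for small $\delta$. If $\log K<w(1)$, Eq. (4.2) forces $\log N=\Omega(1/\epsilon)$.

*Part 2.* By continuity, $w(\alpha)>\log K$ for some $\alpha\in(0,\infty)$ other than 1. If $\alpha<1$, the two values of $Z(\alpha)$ are at least 1 and differ by at most $d\delta^\alpha$, so $\eta_\alpha=O(d\delta^\alpha)$. If $\alpha>1$, they are at least $d^{1-\alpha}$ and differ by at most $\alpha\delta$, so $\eta_\alpha=O(d^{\alpha-1}\delta)$. In either case, Eq. (4.2) forces $\log N=\Omega(\log(1/\epsilon))$.

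*Part 4.* The functions $g_j-g_l$ are analytic on $(0,\infty)$, and they do not all vanish identically. Let $k-1$ be their least order of vanishing at $\alpha=1$, attained by the pair $j,l$. Then $w(\alpha)=\Theta(|\alpha-1|^{k-1})$, and the entire function

$$
\Phi:=Z_{\mu_j}Z_{\nu_l}-Z_{\mu_l}Z_{\nu_j}
$$

has a zero of order exactly $k$ at 1. Fix $t_0\in(0,\frac12]$ such that $|\Phi(1+it)|=\Omega(t^k)$ for $0<t\le t_0$.

Since $K=1$, we have $x_j=y_j$, and so $\|\mu_j\theta-\nu_j\theta'\|_1=O(\epsilon)$. The same holds for $l$. For $|t|\le1$, the function $u\mapsto u^{1+it}$ is 2-Lipschitz on $[0,1]$. At the point $1+it$ we therefore have

$$
Z_{\mu_j}Z_\theta-Z_{\nu_j}Z_{\theta'}=O(\epsilon),\qquad Z_{\mu_l}Z_\theta-Z_{\nu_l}Z_{\theta'}=O(\epsilon).
$$

All the factors have modulus at most 1. Eliminating $Z_{\theta'}$ gives $|\Phi(1+it)|\,|Z_\theta(1+it)|=O(\epsilon)$. On the other hand,

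$$
|Z_\theta(1+it)-1|\ \le\ t\sum_n\theta_n\ln(1/\theta_n)\ \le\ t\ln N .
$$

Take $t:=t_0/(1+\ln N)$. Then $|Z_\theta(1+it)|\ge\frac12$, so $(1+\ln N)^{-k}=O(\epsilon)$. Hence $\log N=\Omega(\epsilon^{-1/k})$. ∎

### 4.3 Asymptotic and i.i.d. analysis

**Proof of Corollary 1.2:** Let $\psi$ and $\varphi$ be Markov chains. The generators in Section 2.2 for $\psi\otimes\varphi$ are linear combinations of tensor products of generators for $\psi$ and $\varphi$. They include each generator of either factor tensored with $\mathbb 1$. So the algebra of $\psi\otimes\varphi$ is the tensor product of the two algebras, and its blocks are pairs of blocks. By additivity of $S_\alpha$,

$$
w_{\psi\otimes\varphi}(\alpha)=w_\psi(\alpha)+w_\varphi(\alpha).
$$

Theorem 1.1 now gives $nw^*\le Q_0(\psi^{\otimes n})\le nw^*+1$ for every $n$. ∎

For two different states, the maxima may occur at different orders, and the zero-error rate can be far from additive. Let $x$ have $d\ge2$ nonzero entries, the largest equal to $\frac12$. In Eq. (3.2) with $B^C$ trivial, take $(\nu_1,\nu_2)=((1),x)$ for $\psi$ and $(\nu_1,\nu_2)=(u_d,x)$ for $\varphi$. Then

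$$
w_\psi(\alpha)=\tfrac12S_\alpha(x),\qquad w_\varphi(\alpha)=\tfrac12\big(\log d-S_\alpha(x)\big).
$$

The separate rates are $\frac12\log d$ and $\frac12\log d-\frac12$. The rate of $\psi\otimes\varphi$ is $\frac12\log d$, so $\varphi$ can be redistributed together with $\psi$ at no additional rate.

## 5 Conclusion and outlook

For one-way protocols with finite-dimensional entanglement, the function $w$ governs the redistribution of a quantum Markov chain. Its maximum is the threshold for zero error. Its value at $\alpha=1$ is the threshold for an error that decays exponentially in the number of shared qubits. Its order of vanishing at $\alpha=1$ determines the entanglement needed without communication.

The restriction to one-way protocols cannot be dropped. In Eq. (3.2), let $R$ be a qubit, and let $\rho_1,\rho_2$ be diagonal and close to maximally mixed. Alice holds a copy of the referee's bit $r$, and she can send Bob a further copy. The resulting state is a Markov chain with two blocks indexed by $r$. As $\rho_1$ and $\rho_2$ approach each other, the spectra of these blocks converge to common limits of the same ranks, so $w^*\to0$. One more qubit then suffices by Theorem 1.1, after which Bob returns his copy of $r$. The total is three qubits, although the one-way cost of the original state can be $\log|C|$. We do not know a formula for the interactive zero-error cost.

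The behavior at the two thresholds also remains open for $K\ge2$. The first example in Section 3.1 shows that zero error is sometimes possible when $\log K=w^*$. It would be interesting to know exactly when this happens, and whether fractional exponents also appear at $\log K=w(1)>0$.
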